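# A SHORT PROOF OF GLOBAL CONVERGENCE OF THE POLAK-RIBIÈRE-POLYAK METHOD WITH AN ARMIJO-TYPE LINE SEARCH

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Wei, Li and Qi proved that the Polak-Ribière-Polyak method with their Armijo-type line search satisfies $\liminf\|g_k\|=0$ if the initial level set is bounded and the gradient is Lipschitz continuous on it. We give a short direct proof that requires no upper bound on the search directions. It applies to every continuously differentiable function with a bounded initial level set. When the Lipschitz condition also holds, the same argument gives $\min_{k\le N}\|g_k\|=O(N^{-1/2})$.

## 1. INTRODUCTION

Conjugate gradient methods store only a few vectors, which makes them a common choice for large instances of the problem
$$\min\{f(x)\mid x\in\mathbb R^n\}.$$
Throughout, $f:\mathbb R^n\to\mathbb R$ is continuously differentiable and possibly nonconvex, $g$ is its gradient, and $g_k=g(x_k)$. The Polak-Ribière-Polyak (PRP) method [7, 8], without restarts, is
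$$x_{k+1}=x_k+t_kd_k,\qquad d_1=-g_1,\qquad d_{k+1}=D_k(g_{k+1}),\tag{1.1}$$
where $t_k>0$ is a step length and
$$D_k(v)=-v+\frac{v^T(v-g_k)}{\|g_k\|^2}\,d_k .$$

Powell showed that with exact line searches the gradients can stay away from zero [10], but that under standard assumptions this cannot happen if the steps $x_{k+1}-x_k$ tend to zero [9]. Gilbert and Nocedal [3] obtained convergence for the method with its coefficient truncated at zero, using the sufficient descent condition
$$g_k^Td_k\le-c\|g_k\|^2.\tag{1.2}$$
Grippo and Lucidi [4] kept the PRP coefficient and designed a line search for it, and they later gave general convergence conditions [5]. Other line searches for the unmodified method are due to Yu, Guan and Wei [12] and to Zhou [13]. We study the following rule of Wei, Li and Qi [11].

**The Armijo-type line search (ATLS).** Fix $\alpha\in[0,\frac12)$, $c,\rho\in(0,1)$ and $\mu>0$. Given $\phi_k>0$, let $t_k$ be the first number $t$ in the list $\phi_k,\rho\phi_k,\rho^2\phi_k,\dots$ for which
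$$f(x_k+td_k)-f(x_k)\le\alpha t\,g_k^Td_k-\frac\mu2t^2\|d_k\|^2\tag{1.3}$$
and
$$v^TD_k(v)\le-c\|v\|^2,\qquad\text{where } v=g(x_k+td_k).\tag{1.4}$$

The main result of [11], Theorem 3.4 there, states that $\liminf\|g_k\|=0$ if the initial level set is bounded and $g$ is Lipschitz continuous on it. Our purpose is to prove it more simply. We follow the single number
$$h_k=\frac{\|g_k\|^2}{\|d_k\|}.$$
The line search forces $h_k\to0$ and $g_{k+1}-g_k\to0$. On the other hand, the PRP formula gives
$$\|g_{k+1}\|\le h_{k+1}+\|g_{k+1}-g_k\|\qquad\text{whenever } h_{k+1}\le h_k .$$
A positive sequence that tends to zero decreases infinitely often, so the theorem follows. The Lipschitz condition is not used.

Section 2 states the algorithm and proves the one estimate we need about ATLS. Section 3 proves the theorem and compares the argument with earlier ones. It then derives a rate under the Lipschitz condition, as well as the second convergence theorem of [11]. Section 4 contains final remarks. No result from the literature is used in the proofs.

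## 2. ALGORITHM AND ITS PROPERTIES

By the Cauchy-Schwarz inequality, every $v\in\mathbb R^n$ satisfies
$$\|D_k(v)+v\|\le\frac{\|v\|\,\|v-g_k\|}{h_k}.\tag{2.1}$$
We first record what the rejection of a trial step says about $h_k$. Put $\kappa=\min\{(1-\alpha)c,\,1-c\}>0$.

**Lemma 2.1.** *Suppose that $g_k\ne0$ and (1.2) holds. If $t>0$ violates (1.3) or (1.4), then some point $z$ of the segment $[x_k,x_k+td_k]$ satisfies*
$$\kappa h_k<\|g(z)-g_k\|+\frac\mu2t\|d_k\|.\tag{2.2}$$

*Proof.* If (1.3) fails, write its left side as $t\,g(z)^Td_k$ by the mean value theorem. Then
$$(1-\alpha)c\|g_k\|^2\le-(1-\alpha)g_k^Td_k<(g(z)-g_k)^Td_k+\frac\mu2t\|d_k\|^2,$$
and division by $\|d_k\|$ gives (2.2).

If (1.4) fails, take $z=x_k+td_k$ and $v=g(z)$. Then $v\neq0$ and, by (2.1),
$$(1-c)\|v\|^2<v^T(D_k(v)+v)\le\|v\|^2\,\|v-g_k\|/h_k .$$
Hence $(1-c)h_k<\|g(z)-g_k\|$. $\square$

**Algorithm 1** (PRP with ATLS [11]).

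- *Step 0.* Choose $x_1$, the parameters of ATLS and $\phi>0$. Put $d_1=-g_1$ and $k=1$.
- *Step 1.* Stop if $g_k=0$. Otherwise choose any $\phi_k\ge\phi$ and compute $t_k$ by ATLS.
- *Step 2.* Form $x_{k+1}$ and $d_{k+1}$ by (1.1), increase $k$ by one, and return to Step 1.

In [11, (2.2)], $\phi_k$ is computed from a quadratic model and is replaced by $1$ unless it is at least a fixed $\eta>0$. That choice is covered by $\phi=\min\{1,\eta\}$.

**Corollary 2.2.** *Algorithm 1 is well defined, and (1.2) holds at every iteration.*

*Proof.* Condition (1.2) holds for $k=1$. Suppose it holds for $k$ and $g_k\ne0$. Then (2.2) is impossible for small $t$, since $g$ is continuous. So the search ends, and (1.4) at $t=t_k$ is exactly (1.2) for $k+1$. $\square$

## 3. GLOBAL CONVERGENCE

The two hypotheses of [11] are the following. We need the second only for the rate in Corollary 3.3.

**Assumption A.** The set $\Omega=\{x: f(x)\le f(x_1)\}$ is bounded.

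**Assumption B.** For some $L$, we have $\|g(x)-g(y)\|\le L\|x-y\|$ whenever $x,y\in\Omega$.

Under Assumption A the set $\Omega$ is compact, so $\Delta=f(x_1)-\min_\Omega f$ is finite. Write
$$s_k=t_k\|d_k\|=\|x_{k+1}-x_k\|,\qquad y_k=g_{k+1}-g_k .$$
The next lemma holds for arbitrary step lengths.

**Lemma 3.1.** *Consider an infinite run of (1.1) with all $g_k$ and $d_k$ nonzero. If $y_k\to0$ and $\inf_k h_k=0$, then $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* Taking $v=g_{k+1}$ in (2.1) gives $\|d_{k+1}\|\le\|g_{k+1}\|(1+\|y_k\|/h_k)$, that is,
$$\|g_{k+1}\|\le h_{k+1}\Bigl(1+\frac{\|y_k\|}{h_k}\Bigr).\tag{3.1}$$
For $0<\varepsilon<h_1$, let $k+1$ be the first index with $h_{k+1}<\varepsilon$. Then $h_k\ge\varepsilon$, so
$$\|g_{k+1}\|\le\varepsilon+\|y_k\|.$$
As $\varepsilon\to0$ this index tends to infinity, because every $h_j$ is positive. The right side therefore tends to zero. $\square$

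**Theorem 3.2.** *Let $f$ be continuously differentiable and let Assumption A hold. Then Algorithm 1 either stops at a stationary point or satisfies*
$$\liminf_{k\to\infty}\|g_k\|=0.$$

*Proof.* Consider an infinite run. By (1.2) and (1.3), $f(x_k)-f(x_{k+1})\ge\frac\mu2s_k^2$. Thus all $x_k$ lie in $\Omega$ and
$$\sum_k s_k^2\le 2\Delta/\mu .\tag{3.2}$$
So $s_k\to0$. Since $g$ is uniformly continuous on bounded sets, $y_k\to0$ as well.

By (1.2), $c\|g_k\|\le\|d_k\|$. Hence, if $t_k=\phi_k$,
$$c^2h_k\le\|d_k\|\le s_k/\phi.\tag{3.3}$$
Otherwise $t_k/\rho$ was rejected, and Lemma 2.1 gives a point $z_k$ with
$$\kappa h_k<\|g(z_k)-g_k\|+\frac{\mu s_k}{2\rho},\qquad\|z_k-x_k\|\le\frac{s_k}\rho.\tag{3.4}$$
Both upper bounds tend to zero, the second by uniform continuity again. So $h_k\to0$, and Lemma 3.1 applies. $\square$

This proves [11, Theorem 3.4] in full, without Assumption B.

The proof in [11] argues by contradiction from $\|g_k\|\ge\varepsilon$. It bounds the gradients above, uses the Lipschitz constant to make the recursion for $\|d_k\|$ eventually contractive, and sums a geometric series to bound the directions. It then combines that bound with a lower bound on $t_k$. Here that whole stage is replaced by reading (3.1) at one index. The separate proof in [11] that the search terminates also disappears, because Lemma 2.1 serves both purposes.

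As far as we recall, the arguments of [5, 9, 13] for other step rules also proceed by bounding the directions, although we have made a detailed comparison only with [11]. The argument of [4] obtains such a bound from the cap $t_k\le\gamma|g_k^Td_k|/\|d_k\|^2$, which ATLS does not impose.

The individual estimates we use are not new. The summation (3.2) and the inspection of the last rejected step are standard, and appear in [11, Lemmas 3.1 and 3.3]. Estimates of the form (2.1) go back to [7, 9]. The number $h_k^2$ is the summand in a familiar form of the Zoutendijk condition [2, 3]. The simplification comes from writing the estimate for $d_{k+1}$ as (3.1), a bound on the *gradient* in terms of the ratio $h_{k+1}/h_k$. Since these ratios telescope, we also obtain a rate.

**Corollary 3.3.** *Let Assumptions A and B hold, and put*
$$K=\max\Bigl\{\frac1{c^2\phi},\ \frac{2L+\mu}{2\kappa\rho}\Bigr\}.$$
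*If Algorithm 1 produces nonzero gradients $g_1,\dots,g_N$, then*
$$\min_{k\le N}\|g_k\|\le\Bigl(\prod_{k=1}^N\|g_k\|\Bigr)^{1/N}\le(K+L)\sqrt{\frac{2\Delta}{\mu N}} .$$

*Proof.* The derivations of (3.2)–(3.4) apply to the first $N$ steps, and that of (3.1) applies for $k<N$. We claim that $h_k\le Ks_k$ for $k\le N$. This follows from (3.3) if $t_k=\phi_k$, and from (3.4) and Assumption B if $z_k\in\Omega$.

In the remaining case $z_k\notin\Omega$, so $f(z_k)>f(x_k)$. Since $d_k$ is a descent direction, $f$ attains its minimum over $[x_k,z_k]$ at an interior point $w$. Then $w\in\Omega$ and $g(w)^Td_k=0$, so
$$c\|g_k\|^2\le(g(w)-g_k)^Td_k\le L(s_k/\rho)\|d_k\| .$$
As $\kappa\le c$, the claim follows.

Because $\|y_k\|\le Ls_k$, inequality (3.1) now gives
$$\|g_{k+1}\|\le(K+L)\,s_k\,\frac{h_{k+1}}{h_k}\qquad(k<N).$$
Multiplying these inequalities, and using $\|g_1\|=h_1$ and $h_N\le Ks_N$, we obtain
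$$\prod_{k=1}^N\|g_k\|\le(K+L)^N\prod_{k=1}^Ns_k .$$
The arithmetic-geometric mean inequality for $s_1^2,\dots,s_N^2$, together with (3.2), finishes the proof. $\square$

Lemma 3.1 also yields the second convergence theorem of [11], Theorem 3.5 there, without Assumption B. That theorem concerns the following method.

**Algorithm 2** (PRP with a modified strong Wolfe-Powell search [11]). Fix $0<\alpha<\lambda<1$ and $\mu>0$. Run (1.1) until $g_k=0$, with step lengths $t_k>0$ that satisfy (1.3) and
$$\lambda g_k^Td_k\le g_{k+1}^Td_k+\mu t_k\|d_k\|^2\le-\lambda g_k^Td_k.\tag{3.5}$$

**Theorem 3.4.** *Let $f$ be continuously differentiable and let Assumption A hold. If Algorithm 2 generates an infinite sequence with $g_k^Td_k\le0$ for all $k$, then $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* The hypotheses allow $d_k=0$. In that case put $h_k=+\infty$ and $1/h_k=0$. Inequality (2.1) and the proof of Lemma 3.1 remain valid with this convention.

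As before, (1.3) gives $s_k\to0$ and $y_k\to0$, so it suffices to show that $\inf h_k=0$. Suppose not. Then (2.1) gives $\|d_k+g_k\|\le\frac12\|g_k\|$ for large $k$. For these $k$ we have $-g_k^Td_k\ge\frac12\|g_k\|^2>0$, and the left inequality in (3.5) yields
$$\frac{1-\lambda}2\|g_k\|^2\le-(1-\lambda)g_k^Td_k\le y_k^Td_k+\mu t_k\|d_k\|^2 .$$
Division by $\|d_k\|$ gives $\frac{1-\lambda}2h_k\le\|y_k\|+\mu s_k\to0$, a contradiction. $\square$

## 4. FINAL REMARKS

The PRP formula enters the proofs only through (2.1). All the results therefore persist, under the same assumptions, if the coefficient of $d_k$ in $D_k(v)$ is replaced in both (1.1) and (1.4) by one of no larger absolute value. Its positive part is one example.

Convergence without a Lipschitz condition was proved in [6] for a modified PRP coefficient, and nonconvex complexity bounds were proved in [1] for a conjugate gradient method with restarts. Theorem 3.2 and Corollary 3.3 need neither modification, but they rely on ATLS. As in [11], the convergence statements concern the lower limit of $\|g_k\|$. We do not claim that the whole sequence of gradients tends to zero.
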